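# Exponential Amplification of Critic Error in Actor-Critic Learning with Networked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decentralized actor-critic learning when the linear critic is accurate but not exact. The theory that began with Zhang, Yang, Liu, Zhang and Başar (2018) suggests that the policies converge and that a small critic error has a small effect. We show that the error can instead be amplified by the size of the joint action space.

For $N$ agents with binary actions, one state and a common reward in $[0,1]$, we construct two features whose critic is within $2^{-N+O(\log N)}$ of the true action-value function at every policy. Started from the uniform policy with small, polynomially decaying stepsizes, the algorithm with high probability never converges. It comes within $O(1/N)$ of the optimal return infinitely often, yet its long-run average return is $O(1/N)$. This happens on every communication network. The amplification remains exponential when the reward is a sum of terms that each involve a bounded number of agents.

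We prove an upper bound whose exponent matches up to a factor $\log N$. The same bounds apply to consensus error: with a fixed gossip matrix of constant spectral gap, $\widetilde\Theta(N)$ rounds per update are necessary and sufficient to exclude such a collapse in the limiting dynamics.

## 1 Introduction

In networked multi-agent reinforcement learning (MARL), $N$ agents act on a shared environment, receive private rewards, and try to maximize the network average of their returns. The number of joint actions is exponential in $N$, so an exact action-value function cannot be stored. Zhang et al. (2018) proposed to replace it by a low-dimensional linear critic, learned by consensus, along which each agent improves its own policy.

Such a critic is almost never exact, so the value of the approach depends on what its error does to the policies. Zhang et al. (2018, Theorem 4.7) state that, for arbitrary linear features, the policies converge almost surely to a stable equilibrium of a limiting ordinary differential equation (ODE). They add that the limit is near a local optimum when the critic error is small. Later finite-time analyses bound the average squared gradient norm, up to an additive critic error. These results leave a basic question open:

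*How accurate must the critic be to keep the agents from losing the return they have already attained?*

For a central controller with a tabular policy and one state, an error $\varepsilon$ costs at most $2\varepsilon$ in the limit. We show that for $N$ separate actors the answer changes completely. The critic must be accurate to $e^{-\widetilde\Theta(N)}$. Equivalently, at any error level $\varepsilon$, about $\log_2(1/\varepsilon)$ agents are enough to lose almost all of the return.

The mechanism has two parts. Because the critic is fitted on-policy, the weight it gives to one agent's action can depend on a second agent's policy, with no effect in the other direction. This creates a tiny force that is not a gradient, and the force does work each time the two agents go around a loop. A suitable reward couples this loop to the other agents, so that exponentially many turns add up.

**Main Contribution.** We make three contributions.

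1. We prove that a critic with two features and uniform error $2^{-N+O(\log N)}$ can make the algorithm of Zhang et al. (2018) cycle forever between nearly optimal and nearly worst policies (Theorem 4.1). The result concerns the stochastic iterates, and it disproves their convergence theorem for the actor. A variant uses only interactions among boundedly many agents (Theorem 4.2).
2. We prove that incomplete consensus has the same effect, even without function approximation (Theorem 4.3).
3. We prove, for any finite state space, an upper bound on the amplification that is uniform over rewards, transitions and features (Theorem 4.4). With one state it matches the lower bounds up to a logarithmic factor in the exponent.

**Related Work.** Chen et al. (2022), Hairi et al. (2022) and Luo and Li (2022) give finite-time stationarity guarantees for networked actor-critic methods. Appendix C explains why such guarantees are compatible with our examples. Bhatnagar et al. (2009) show that a sufficiently small critic bias confines the iterates near the stationary points, without quantifying how small. Prytula (2026) studies global attractors of single-agent actor-critic mean dynamics. Zhang et al. (2026) study pitfalls of decentralization when policies see only local states.

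Policy oscillation under approximate value functions is classical (Bertsekas and Tsitsiklis, 1996; Wagner, 2011), as are limit cycles of gradient play in general-sum games (Mazumdar et al., 2020). To our knowledge, no earlier example combines identical interests, tabular actors, exponentially small critic error and a loss of constant size.

Two earlier works are closest in spirit. Candogan et al. (2013) show that in a game within $\delta$ of a potential game, better-response paths eventually stay among the $\delta|\mathcal A|$-equilibria, where $\mathcal A$ is the joint action space. Tadić and Doucet (2017) use the quantitative Sard theorem of Yomdin (1983) to bound the oscillation of biased gradient search, with constants that depend on the objective. Our upper bound follows their strategy and makes the dependence on dimension explicit, by a curve-counting argument in the manner of D'Acunto and Kurdyka (2006). Our lower bounds use long induced cycles in the cube. Long induced paths are a known way of slowing down local search (Horn et al., 1994).

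**Notation.** Superscripts on actions index agents. For $x\in\{0,1\}^n$, we write $x\oplus i$ for $x$ with coordinate $i$ flipped. The multilinear extension of $w:\{0,1\}^n\to\mathbb R$ is $\bar w$. A cycle in a graph is *induced* if only its consecutive vertices are adjacent. Constants in $O(\cdot)$ are absolute, except in Appendix A.

**Roadmap.** Section 2 describes the algorithms and their ODE. Section 3 builds the reward landscapes. The main theorems are stated in §4 and proved in §5, and the stochastic approximation argument is in Appendix A.

## 2 Background

### 2.1 Actor-Critic with Networked Agents

There is a finite state space $\mathcal S$. Agent $i$ chooses $a^i\in\{0,1\}$ and receives a reward with mean $R^i(s,a)\in[0,1]$. At state $s$ it plays $1$ with probability
$$p_{i,s}=(1+e^{-\theta_{i,s}})^{-1}.$$
The parameter $\theta$ lies in the box $\Theta$ on which every $p_{i,s}$ is in $[\kappa,1-\kappa]$, and $\Gamma$ is the projection onto $\Theta$. The state chain is irreducible and aperiodic for every $\theta$. Let $d_\theta$ be its stationary law, $J(\theta)$ the long-run average of $N^{-1}\sum_iR^i$, and $Q_\theta$ the corresponding relative action-value function.

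The critic uses features $\phi(s,a)\in\mathbb R^K$ which, together with the constant function, are linearly independent. Write $\phi_t=\phi(s_t,a_t)$, and let $[c_t(i,j)]$ be row-stochastic matrices. Algorithm 1 of Zhang et al. (2018) draws $a_{t+1}\sim\pi_{\theta_t}(s_{t+1},\cdot)$ and updates
$$
\begin{aligned}
\mu^i_{t+1}&=\mu^i_t+\beta_{\omega,t}(r^i_{t+1}-\mu^i_t),\\
\omega^i_{t+1}&=\sum_jc_t(i,j)\Big\{\omega^j_t+\beta_{\omega,t}\big[r^j_{t+1}-\mu^j_t+(\phi_{t+1}-\phi_t)^\top\omega^j_t\big]\phi_t\Big\},\\
\theta^i_{t+1}&=\Gamma\big(\theta^i_t+\beta_{\theta,t}A^i_t\psi^i_t\big).
\end{aligned}\tag{2.1}
$$
Here $\psi^i_t$ is the score of agent $i$. The advantage $A^i_t$ is $\phi_t^\top\omega^i_t$ minus its mean over agent $i$'s own action.

**Assumption 2.1.** The stepsizes are positive and satisfy
$$\sum_t\beta_{\omega,t}=\sum_t\beta_{\theta,t}=\infty,\qquad\sum_t\beta_{\omega,t}^2<\infty,\qquad\beta_{\theta,t}=o(\beta_{\omega,t}).$$

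A run has *offset* $t_0$ if its step $t$ uses the stepsizes with index $t_0+t$. The shifted sequences again satisfy Assumption 2.1.

We also consider actors that average their rewards by gossip. With one state, $a_t\sim\pi_{\theta_t}$ and a row-stochastic matrix $M$, the update is
$$\theta^i_{t+1}=\Gamma\Big(\theta^i_t+\beta_{\theta,t}\sum_jM_{ij}r^j_{t+1}\,\psi^i_t\Big).\tag{2.2}$$
Using $m$ rounds of a gossip matrix $C$ gives $M=C^m$. The mean direction of (2.2) is then that of the actor of Chen et al. (2022), specialized to one state.

### 2.2 The Limiting ODE and the Critic Error

Let $\omega_\theta$ be the temporal-difference fixed point at policy $\theta$, and put $\widehat Q_\theta=\phi^\top\omega_\theta$. With one state and team reward $R$, we have $Q_\theta=R-J(\theta)$ and
$$\omega_\theta=\operatorname{Cov}_\theta(\phi)^{-1}\operatorname{Cov}_\theta(\phi,R).\tag{2.3}$$

When the critic equals $\omega_\theta$, the mean actor direction in (2.1) is
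$$F_{i,s}(\theta)=p_{i,s}(1-p_{i,s})\,d_\theta(s)\,\mathbb E\big[\widehat Q_\theta(s,1,a^{-i})-\widehat Q_\theta(s,0,a^{-i})\big].$$
This field is Lipschitz on $\Theta$. The limiting ODE is
$$\dot\theta=\hat\Gamma[F(\theta)],\tag{2.4}$$
where $\hat\Gamma$ cancels the components that point out of $\Theta$ at its boundary. Its semiflow is denoted by $\mathcal T_\tau$.

The *ODE time* between two iterations is the sum of the actor stepsizes between them. A sequence $\theta_t$ *tracks* (2.4) if, over any fixed amount of ODE time, its maximal distance from the solution started at $\theta_t$ tends to zero as $t\to\infty$ (Benaïm, 1999).

We measure the critic error in the supremum norm, at the worst policy:
$$\varepsilon_{\rm c}=\sup_{\theta\in\Theta}\ \min_{b\in\mathbb R}\ \|\widehat Q_\theta-Q_\theta-b\|_\infty .$$
By the policy gradient theorem, for every coordinate $j=(i,s)$,
$$F_j=p_j(1-p_j)\Big(\frac{\partial J}{\partial p_j}+e_j\Big),\qquad|e_j|\le2\varepsilon,\tag{2.5}$$
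with $\varepsilon=\varepsilon_{\rm c}$.

## 3 Ratchets for Networked Agents

In this section there is one state, $\kappa=N^{-2}$, and $N$ is sufficiently large. Fix $n$ with $N-5\le n\le N-2$. We describe the first $n$ policies by
$$y_i=\frac{p_i-\kappa}{1-2\kappa}\in[0,1].$$

Given $w:\{0,1\}^n\to\mathbb R$ and $u>0$, define the *gain* of flipping coordinate $i$ at $x$ as
$$g_i(x)=w(x\oplus i)-w(x)+\mathbb 1\{i=1\}\,u\,x_2(1-2x_1).$$
The last term is the work of a force $ux_2$ acting on coordinate 1. Note that $g_i(x\oplus i)=-g_i(x)$.

**Definition 3.1** (Ratchet). A ratchet consists of a function $w:\{0,1\}^n\to[2/N,1-2/N]$, a number $0<u\le2^{-N/5}$, and an induced cycle $v(k)$, $k\in\mathbb Z_L$, of length $L>4$. Writing $v(k+1)=v(k)\oplus i_k$, we require:

- (R1) $g_i(v(k))\le-\kappa$ whenever $v(k)\oplus i$ is off the cycle;
- (R2) $u/50\le g_{i_k}(v(k))\le u$ for every $k$.

**Definition 3.2** (Driven field). A Lipschitz field $F$ on $\Theta$ is *driven* by a ratchet if $F_i>0$ for $i>n$, and $F_i=m_iG_i$ for $i\le n$, where
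$$G_i=\partial_i\bar w(y)+\mathbb 1\{i=1\}\,u\,\big(y_2+e(\theta)\big),\qquad\frac\kappa4\le m_i(\theta)\le2,\qquad|e(\theta)|\le\frac1{100}.$$

We call $G_i$ the force on coordinate $i$. Unless it is blocked by the boundary, $y_i$ moves with velocity $G_i$ times a factor in $[\kappa^2/4,\,1]$.

**Theorem 3.3.** If $F$ is driven by a ratchet, then (2.4) has a periodic orbit $\Omega$ with the following properties.

(a) One period consists of $L$ stages. Stage $k$ lasts between $1/(8u)$ and $400/(u\kappa^2)$, and throughout it $\bar w(y)=w(v(k))+O(\kappa)$.

(b) The *capture set* $\mathcal B=\{\theta:\mathcal T_\tau\theta\in\Omega\text{ for some }\tau\}$ is open in $\Theta$, and the time to reach $\Omega$ is bounded on its compact subsets. It contains every $\theta$ whose $y$ lies on the first half of an edge of the cycle.

*Proof.* Fix $k$, and measure coordinates and forces in the direction away from $v(k)$. The indices $i_{k-1},i_k,i_{k+1}$ are distinct, because the cycle is induced and $L>4$. In particular, $v(k)\oplus i_{k+1}$ is off the cycle, and it is adjacent to $v(k+2)$.

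Consider the face on which coordinate $i_k$ equals $\xi$, coordinate $i_{k+1}$ equals $\zeta$, and the other coordinates vanish. Up to an error $u/100$, each force is the multilinear interpolation of the gains, and all gains lie in $[-2,2]$. Hence (R1) and (R2) give
$$
\begin{aligned}
G_{i_k}&\ge u/100,\\
G_{i_{k+1}}&\le-(1-\xi)\kappa+2u,\\
G_i&\le-u/100-\xi\kappa/2+4\zeta\qquad(i\ne i_k,i_{k+1}).
\end{aligned}\tag{3.1}
$$
For the last line we used $g_i(v(k))\le-u/50$ and $g_i(v(k+1))\le-\kappa$.

Start with $\xi\le3/4$ and $\zeta=0$, and solve the ODE with the other cube coordinates frozen. Then $\xi$ increases at speed at least $u\kappa^2/400$, and $\zeta$ stays at zero until $\xi=1-2u/\kappa$. From that moment $\xi$ reaches $1$ within time $800/\kappa^3$, so
$$\zeta\le1600\,u/\kappa^3<\kappa/16.\tag{3.2}$$
The last line of (3.1) is therefore negative throughout. The frozen coordinates are pressed against the boundary, so by uniqueness we have found the solution of the full ODE. When $\xi$ reaches $1$, the point lies on the first half of edge $k+1$, and the argument repeats.

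The lower bound on the speed gives the upper bound on the duration of a stage. For $\xi\in[1/2,3/4]$ the speed is at most $2u$, which gives the lower bound. Along an edge $w$ changes by at most $2u$, and (3.2) then gives the estimate for $\bar w$.

The coordinates $i>n$ reach their upper limits in bounded time and stay there. After that, every turn passes through the same point $\theta^\circ$, whose $y$ is the midpoint of edge $0$. The orbit of $\theta^\circ$ is thus periodic, and we call it $\Omega$.

At $\theta^\circ$, every cube coordinate other than $i_0$ is pressed strictly against the boundary. Nearby points therefore land on edge $0$ while $\xi\le3/4$, and so reach $\Omega$ in bounded time. Every trajectory from $\mathcal B$ passes through $\theta^\circ$, so (b) follows from continuous dependence on the initial point and compactness. $\square$

### 3.1 Constructions

The first ratchet is nearly as long as the cube allows.

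**Lemma 3.4.** There is a ratchet with $n=N-2$ and $u=2^{-N+O(\log N)}$ such that:

- $w(v(0))\ge1-4/N$;
- $w(v(k))\le5/N+u$ for all but a fraction $O(N^{-6})$ of the indices $k$;
- the point $\theta=0$ is in the capture set of every field that the ratchet drives.

*Proof.* **Step 1: the cycle.** Let $n_0=O(\log N)$ be the least integer with $(3/4)^{n_0-1}\le N^{-7}$. Call the last $n_0$ coordinates *gates*, and put $m=n-n_0-2$. The $m$-cube contains an induced cycle of length $L_0\ge c_02^m$, for an absolute constant $c_0>0$ (Wojciechowski, 1989; Abbott and Katchalski, 1991). Place this base cycle on coordinates $3,\dots,m+2$, with all gates equal to $1$.

At each of its first $4\lfloor L_0/4\rfloor$ vertices, before moving on, advance $(x_1,x_2)$ by one step along
$$00\to01\to11\to10\to00 .$$
This gives a cycle of length $L\in[L_0,2L_0]$.

The new cycle is induced. Two of its vertices over the same base vertex are consecutive. Two adjacent vertices over different base vertices lie over consecutive ones and have the same $(x_1,x_2)$. Consecutive base vertices share exactly one value of $(x_1,x_2)$, so these two vertices are consecutive as well.

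**Step 2: the function.** Put $u=N^6/L$. Cut the cycle into arcs, each ending with an edge $01\to11$. Every arc has between 8 and 11 edges. On an arc with $\ell$ edges, let $q(k)$ take the values $0,1/\ell,\dots,(\ell-1)/\ell$ at successive vertices. For $-L/2<k\le L/2$, set
$$w(v(k))=\max\Big\{\frac5N,\ 1-\frac4N-\frac{u|k|}{20}\Big\}+u\,q(k).$$
Off the cycle, set $w=U$, where
$$U(x)=\frac3N-\kappa\cdot\#\{i\le m+2:x_i\ne v_i(0)\}\in\Big[\frac2N,\frac3N\Big].$$

Condition (R1) is immediate. The work term equals $u$ on the edges $01\to11$ and vanishes on all other edges. Each forward gain is therefore within $u/20$ of $u/\ell$, which gives (R2). The maximum exceeds $5/N$ only when $|k|<20/u$, that is, for a fraction $O(N^{-6})$ of the indices.

**Step 3: the uniform start.** Write $\bar w=\bar U+\gamma\bar D$, where $\gamma$ is the product of the gates and $D$ is a $[0,1]$-valued function of the first $m+2$ coordinates. At $\theta=0$, every $y_i$ equals $1/2$.

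While the gates are at most $3/4$, the force on each gate lies in $[0,N^{-7}]$. Each of the other $m+2$ coordinates feels a force of at least $\kappa-N^{-7}-2u\ge\kappa/2$ toward its value in $v(0)$. These coordinates arrive within time $4N^6$, during which the gates rise by at most $4/N$.

Next suppose that the first $m+2$ coordinates lie on the first half of edge $0$. Each force on them is a convex combination of its expressions for $\gamma=1$ and $\gamma=0$. In both expressions, every coordinate other than $i_0$ is pressed against the boundary, and the forward force on $i_0$ is at most $2u$. Meanwhile $\bar D\ge1/2$, so each gate feels an upward force of at least $2^{-n_0}$.

The gates thus reach $1$ in time $N^{O(1)}$, while coordinate $i_0$ advances by at most $uN^{O(1)}<1/2$. Theorem 3.3(b) now applies. $\square$

The second ratchet is an explicit train of gears, each turning at half the speed of the one before it.

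**Lemma 3.5.** There is a ratchet with $u=O(2^{-N/4})$ such that $w$ is a sum of $O(N)$ functions of at most 12 coordinates each, and $w$ varies by at least $1/50-O(Nu)$ along the cycle.

*Proof.* **Step 1: the cycle.** Take $n=4(r+1)$. Gear $j\in\{0,\dots,r\}$ stores $z_j\in\mathbb Z_8$ in four bits, using the induced cycle
$$0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001.$$
Coordinates 1 and 2 are respectively the second and first bits of gear $0$. One turn of gear $0$ then produces total work $u$.

Call the pair $(z_j,z_{j+1})$ *valid* if both blocks are codewords and the pair appears in the following table. The table also defines its *lag* $\ell_j$.

| $z_{j+1}\bmod4$ | $z_j$ | $\ell_j$ |
|---|---|---|
| 0 | 7, 0, 1, 2, 3 | 0, 1, 2, 3, 4 |
| 1 | 3 | 2 |
| 2 | 3, 4, 5, 6, 7 | 0, 1, 2, 3, 4 |
| 3 | 7 | 2 |

Read in order, the valid pairs form an induced cycle in the torus $\mathbb Z_8^2$. A forward step either increments $z_j$ and raises the lag by 1, or increments $z_{j+1}$ and lowers the lag by 2. Call a step of the second kind *slow*.

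Suppose that all pairs are valid. A gear can be incremented without losing validity exactly when this is the forward step of every pair containing it. If the forward step of pair $j$ is slow, then $z_j\in\{3,7\}$. Pair $j-1$ is then in the last row, so its forward step is slow too. The pairs with a slow forward step therefore form an initial segment, and exactly one gear can be incremented.

The same reasoning shows that exactly one gear can be decremented. Hence the fully valid configurations form a disjoint union of induced cycles, and we take one of them. Over a period each gear makes twice as many steps as the next, so gear $r$ visits all its positions.

**Step 2: the function.** Set $\ell_j=0$ for invalid pairs, and define
$$X=\sum_{j<r}2^{j-r}\ell_j-\sum_{j<r-1}2^{j-r+1},$$
$$H=\big(\mathbb 1\{z_r=0\}-\mathbb 1\{z_r=2\}\big)X+2\cdot\mathbb 1\{z_r\in\{1,2\}\}.$$
A step of gear $0$ raises $X$ by $2^{-r}$, and steps of gears $1,\dots,r-1$ leave it unchanged. When gear $r$ moves, $\ell_j=2$ for all $j<r-1$, so $X=\ell_{r-1}/2$. The table then shows that this move does not change $H$. Thus $H$ goes from $0$ to $2$ and back along the cycle, in steps of size $2^{-r}$ that occur only when gear $0$ moves. On the whole cube, $-4\le H\le6$.

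Put $u=2^{-r}$. Choose $q:\mathbb Z_8\to[0,1]$ so that, at every step of gear $0$, the increment of $uq$ plus the work equals $u/8$. Let $q=0$ off the codewords, and set
$$w=\frac12+\frac1{100}\Big[H-12\sum_{j<r}\Big(2^{j-r}+\frac1N\Big)\mathbb 1\{\text{pair }j\text{ invalid}\}\Big]+u\Big[q(z_0)-\frac1{32}\sum_{j<r}\ell_j\Big].$$
Its values lie in $[1/4,3/4]$, and each term involves at most three gears.

The forward gain is $u/16$ for gear $r$, is $u/32$ for gears $1,\dots,r-1$, and is within $u/100$ of $3u/32$ for gear $0$. This gives (R2).

A flip in gear $j$ that leaves the cycle raises $H$ by at most $6\cdot2^{j-r}$. It also invalidates a pair containing gear $j$, whose penalty is at least $6\cdot2^{j-r}+12/N$. Its gain is therefore at most $-0.12/N+O(u)$, which gives (R1). $\square$

## 4 Theoretical Results

In Theorems 4.1–4.3, $N$ is sufficiently large, $\kappa=N^{-2}$, and $c$ is an absolute constant. The stepsizes are any that satisfy Assumption 2.1. *With high probability* means with probability tending to one as the offset $t_0\to\infty$.

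### 4.1 Amplification of the Critic Error

**Theorem 4.1.** There is a one-state problem with a common deterministic reward $R:\{0,1\}^N\to[0,1]$ and two features such that
$$\varepsilon_{\rm c}\le N^c\,2^{-N},$$
and the following holds. Run (2.1) from the uniform policy, with any common initial critic and any row-stochastic consensus matrices. Then, with high probability, the limit set of $\theta_t$ is a periodic orbit, and
$$\limsup_tJ(\theta_t)\ge1-\frac5N,\qquad\liminf_tJ(\theta_t)\le\frac6N.\tag{4.1}$$
If $\beta_{\theta,t}=t^{-b}$ with $b<1$, then on the same event
$$\lim_{T\to\infty}\frac1T\sum_{t<T}J(\theta_t)\le\frac6N.\tag{4.2}$$

This instance satisfies the assumptions of Theorem 4.7 of Zhang et al. (2018), with local extrema understood relative to $\Theta$. The stepsizes $t^{-0.65}$ and $t^{-0.85}$ of their experiments are covered, after an offset.

The reward in Theorem 4.1 is given by an exponentially large table. Exponential amplification does not require one.

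**Theorem 4.2.** There is a one-state problem with two features and $\varepsilon_{\rm c}\le N^c2^{-N/4}$ whose common reward $R\in[0,1]$ is a sum of $O(N)$ functions of at most 12 actions each. For every $\theta_0$ in a nonempty open subset of $\Theta$, and with the other choices as in Theorem 4.1, with high probability
$$\limsup_tJ(\theta_t)-\liminf_tJ(\theta_t)\ge\frac1{60}.$$

### 4.2 Amplification of the Consensus Error

For a row-stochastic matrix $M$, define
$$\Delta(M)=\max_{i,i'}\frac12\sum_j|M_{ij}-M_{i'j}|.$$
This quantity vanishes exactly when $M$ produces perfect consensus.

**Theorem 4.3.** Suppose that $\Delta(M)\ge N^c2^{-N}$. Then there are one-state private rewards in $[0,1]$ for which the iterates of (2.2), started from the uniform policy, satisfy (4.1) with high probability. They also satisfy (4.2) when $\beta_{\theta,t}=t^{-b}$ with $b<1$.

### 4.3 An Upper Bound on the Amplification

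**Theorem 4.4.** Let $\mathcal S$ be finite, $0<\kappa<1/2$ and $d=N|\mathcal S|$. Let $F$ be any Lipschitz field of the form (2.5), and put
$$\Lambda=\kappa^{-1}(2d)^{c'd},$$
where $c'$ is a sufficiently large absolute constant. Then every solution of (2.4) satisfies
$$J(\theta(\tau'))\ge J(\theta(\tau))-\Lambda\varepsilon\qquad\text{for all }\tau'\ge\tau .$$
Moreover, every sequence that tracks (2.4) satisfies $\limsup_tJ(\theta_t)-\liminf_tJ(\theta_t)\le\Lambda\varepsilon$.

With one state and $\kappa=N^{-2}$, the worst-case ratio of lost return to critic error therefore lies between $2^{N-O(\log N)}$ and $2^{O(N\log N)}$.

For gossip, let $C$ be symmetric and stochastic, with second largest eigenvalue modulus $\lambda\in(0,1)$. Multiplication by $M$ contracts the range of a vector by the factor $\Delta(M)$, so $\Delta(C^m)\ge\lambda^m$. On the other hand, the mean field of (2.2) has the form (2.5) with $\varepsilon=\sqrt N\lambda^m$. The number of rounds needed to exclude a constant loss in the ODE thus lies between
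$$\frac{N-O(\log N)}{\log_2(1/\lambda)}\qquad\text{and}\qquad\Big\lceil\frac{O(N\log N)}{\log_2(1/\lambda)}\Big\rceil .$$

**Remark 4.5** (What the collapse requires). Each of the following changes removes the amplification from the ODE.

*A central actor.* With one state, natural gradient on the joint action simplex changes $\log(\pi(a)/\pi(a'))$ at rate $\widehat Q(a)-\widehat Q(a')$. If the critic error stays below $\varepsilon$, every action more than $2\varepsilon$ from optimal dies out.

*A single feature.* With one state and $K=1$, the points where $\omega_\theta=0$ are equilibria, so $\omega_\theta$ never changes sign. Hence $\omega_{\theta(\tau)}\mathbb E\phi$ is nondecreasing after time $\tau$, and $J$ falls by at most $2\varepsilon_{\rm c}$.

*A dead zone.* Suppose that $\varepsilon>0$ is known, and soft-threshold the bracket in (2.5) at $3\varepsilon$. Then $\dot J\ge\varepsilon\|\dot p\|_1$. The return is nondecreasing and the trajectory has finite length. At its limit, no feasible coordinate direction has derivative above $5\varepsilon$.

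## 5 Proofs of the Main Results

The lower bounds use the following lemma, which is proved in Appendix A.

**Lemma 5.1.** Consider (2.1) with one state, a common deterministic reward and a common initial critic, or consider (2.2). Suppose that the mean field is driven by a ratchet and that $\theta_0\in\mathcal B$. Then, with high probability, $\theta_t$ tracks (2.4) and has limit set $\Omega$.

To turn a ratchet into a reward, define
$$W(a)=\bar w\Big(\frac{a^1-\kappa}{1-2\kappa},\dots,\frac{a^n-\kappa}{1-2\kappa}\Big).$$
By multilinearity, $\mathbb E_\theta W=\bar w(y)$. The interpolation weights defining $W(a)$ have absolute sum $(1-2\kappa)^{-n}\le(1-2/N)^{-1}$. Since $|w-\frac12|\le\frac12-\frac2N$, it follows that $W\in[1/N,\,1-1/N]$.

### 5.1 Proof of Theorems 4.1 and 4.2

Take the ratchet of Lemma 3.4 for Theorem 4.1, and that of Lemma 3.5 for Theorem 4.2. Put $\nu=u/\kappa^2$ and
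$$\phi_1=W+\kappa\sum_{n<i<N}a^i-ua^1,\qquad\phi_2=a^N+\kappa^2a^1,\qquad R=\phi_1+\nu\,a^N(1+a^2).$$
Then $R\in[0,1]$ and $J=\bar w(y)+O(\kappa)$.

**Step 1: the critic.** Fix $\theta\in\Theta$. By (2.3), $\omega_\theta$ is $(1,0)$ plus $\nu$ times the regression coefficients of $f=a^N(1+a^2)$ on $\phi$.

The independent summand $\kappa a^{N-1}$ gives $\operatorname{Var}\phi_1\ge\kappa^3/2$. Write $a^1=b\phi_1+\rho$, with $\rho$ uncorrelated with $\phi_1$. Then $|b|=O(N^3)$ and $\operatorname{Var}\rho\le1/4$. Since $a^N$ is independent of $(\phi_1,\rho)$, the variables
$$\phi_1\qquad\text{and}\qquad\phi_2-\kappa^2b\phi_1=a^N+\kappa^2\rho$$
are uncorrelated and have positive variances. In particular, $\operatorname{Cov}_\theta(\phi)$ is positive definite, so the features are admissible.

Let $c_1,c_2$ be the regression coefficients of $f$ on these two variables. The Cauchy–Schwarz inequality gives $|c_1|=O(N^3)$. With $V=\operatorname{Var}a^N\ge\kappa/2$,
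$$c_2=\frac{(1+p_2)V+\kappa^2\operatorname{Cov}(f,\rho)}{V+\kappa^4\operatorname{Var}\rho}=1+p_2+O(\kappa).$$
The two critic weights are therefore
$$\omega_1=1+\nu(c_1-\kappa^2bc_2)=1+O(uN^7),\qquad\omega_2=\nu c_2>0 .$$
Hence $\|\widehat Q_\theta-R\|_\infty=O(uN^7)$ uniformly in $\theta$, which gives both bounds on $\varepsilon_{\rm c}$.

**Step 2: the field.** We have $F_i=p_i(1-p_i)\,\omega_\theta^\top\partial_{p_i}\mathbb E_\theta\phi$. For $i>n$ this is a positive multiple of $\omega_1$ or $\omega_2$. For $i\le n$, using $\kappa^2\nu=u$,
$$F_i=\frac{p_i(1-p_i)\,\omega_1}{1-2\kappa}\Big[\partial_i\bar w(y)+\mathbb 1\{i=1\}\,u\,(1-2\kappa)\Big(\frac{c_2}{\omega_1}-1\Big)\Big].$$
The prefactor lies in $[\kappa/4,2]$, and the factor multiplying $u$ is $y_2+O(\kappa)$. So $F$ is driven by the ratchet.

**Step 3: the iterates.** By Lemma 5.1, for $\theta_0\in\mathcal B$ the limit set is $\Omega$ with high probability. During stage $k$ of $\Omega$ we have $J=w(v(k))+O(\kappa)$. Lemma 3.5 now gives Theorem 4.2, and Lemma 3.4 gives (4.1).

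The durations of any two stages differ by a factor $O(N^4)$. The exceptional stages in Lemma 3.4 thus occupy a fraction $O(N^{-2})$ of the period. The time average of $J$ over $\Omega$ is at most $5/N+O(N^{-2})\le6/N$.

Finally, let $\beta_{\theta,t}=t^{-b}$ with $b<1$, and cut the iterations into blocks whose ODE time is one period plus $o(1)$. A block starting at $t$ has $O(t^b)=o(t)$ steps, where the constant depends on the period. Its stepsizes therefore agree up to a factor $1+o(1)$. By tracking, the plain average of $J(\theta_t)$ over a block tends to the time average over $\Omega$. This proves (4.2). $\square$

### 5.2 Proof of Theorem 4.3

Use the ratchet of Lemma 3.4. Label the agents so that rows 1 and 2 attain $\Delta=\Delta(M)$. Let $E=\{j:M_{1j}>M_{2j}\}$ and
$$b_j=\frac u\Delta\Big(\mathbb 1\{j\in E\}-\sum_{l\in E}M_{2l}\Big).$$
Then $(Mb)_1=u$ and $(Mb)_2=0$. If $c$ is large enough, $|b_j|\le u/\Delta\le\kappa$. Define
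$$R^j=W+\kappa\sum_{i>n}a^i+b_j\,a^1a^2 .$$
These rewards lie in $[0,1]$, and $J=\bar w(y)+O(\kappa)$.

In (2.2), agent $i$ follows the gradient of $\sum_jM_{ij}\mathbb E_\theta R^j$ in its own parameter. The term $a^1a^2$ contributes $up_2$ to the derivative in $p_1$, and nothing for the other agents. The mean field is thus driven by the ratchet, with $m_i=p_i(1-p_i)/(1-2\kappa)$ and $e=O(\kappa)$. Step 3 of §5.1 completes the proof. $\square$

### 5.3 Proof of Theorem 4.4

We may assume $\varepsilon>0$. Put $\gamma=4\varepsilon\sqrt d/\kappa$, and regard $J$ as a function of $p\in[\kappa,1-\kappa]^d$.

**Step 1: the nearly critical values have small measure.** For each of the $3^d$ closed faces of the box, take the points at which $|\partial_jJ|\le\gamma$ for every coordinate $j$ that is free on that face. Let $E$ be the set of values of $J$ at all these points. It is compact.

The transition probabilities and mean rewards under $\pi_\theta$ are polynomials in $p$ of degree at most $N$. By the Markov chain tree formula, $J$ is a ratio of polynomials of degree at most $d$, with positive denominator. Applying Lemma B.1 to each face of positive dimension shows that $E$ has Lebesgue measure at most $\Lambda\varepsilon$.

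**Step 2: the return increases at every other value.** Along a solution, for almost every time,
$$\dot J=\sum_{j\text{ not blocked}}p_j^2(1-p_j)^2\,\partial_jJ\,(\partial_jJ+e_j).$$
Each summand is at least $-\varepsilon^2/16$. If $J\notin E$, then some interior coordinate has $|\partial_jJ|>\gamma\ge4\varepsilon$. Its summand is at least $\kappa^2\gamma^2/8=2d\varepsilon^2$. Hence $\dot J\ge d\varepsilon^2$ whenever $J\notin E$.

A solution therefore cannot cross a level outside $E$ downward. Any interval through which $J$ descends is contained in $E$, which proves the first claim.

**Step 3: tracking sequences.** Suppose that some $v\notin E$ lies strictly between $\liminf_tJ(\theta_t)$ and $\limsup_tJ(\theta_t)$. Choose $h>0$ such that $[v,v+h]$ misses $E$ and $v-h$ exceeds the lower limit. A solution starting with $J\ge v$ keeps $J\ge v$, and has $J\ge v+h$ from time $h/(d\varepsilon^2)$ on.

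Take a late iterate with $J\ge v$, and cut the subsequent iterations into windows slightly longer than this time. The tracking error in $J$ is below $h$ on each window. By induction, $J\ge v$ at the end of every window and $J\ge v-h$ throughout, a contradiction. So the open interval between the two limits is contained in $E$. $\square$

## 6 Conclusions

Linear critics were brought into networked MARL to avoid the exponential size of the joint action space. We have shown that this size returns as the worst-case factor by which their error is amplified, and that consensus error is amplified in the same way. Approximate stationarity does not detect the resulting loss, while a dead zone of the order of the error prevents it in the limiting ODE.

Our examples are worst-case and asymptotic in $N$, and the collapse is slow: at error level $\varepsilon$, a period can take ODE time $\widetilde O(\varepsilon^{-2})$. The factor $\log N$ between the two exponents remains open, as does the correct dependence on the number of states.

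## A Proof of Lemma 5.1

Here constants may depend on the instance and the initial point, but not on $t_0$. Write $\alpha_t=\beta_{\theta,t_0+t}$ and $\beta_t=\beta_{\omega,t_0+t}$. We treat (2.1). For (2.2) the argument is the same with the critic omitted.

The rewards and initial critics are common and the consensus matrices are row-stochastic, so all agents hold the same $\chi_t=(\mu_t,\omega_t)$ at all times. The recursion is
$$\chi_{t+1}=\chi_t+\beta_t\,h(\chi_t,a_t,a_{t+1}),\qquad\theta_{t+1}=\Gamma\big(\theta_t+\alpha_tY(\theta_t,\chi_t,a_t)\big),$$
with $h$ and $Y$ affine in $\chi$. Let $h_0(\theta,\chi)$ and $Y_0(\theta,\chi)$ be their means when the actions are drawn independently from $\pi_\theta$. With $\chi^*(\theta)=(J(\theta),\omega_\theta)$, we have
$$h_0=-A(\theta)\big(\chi-\chi^*(\theta)\big),\qquad A(\theta)=\begin{pmatrix}1&0\\ \mathbb E_\theta\phi&\operatorname{Cov}_\theta(\phi)\end{pmatrix},$$
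and $Y_0=F(\theta)+O(\|\chi-\chi^*(\theta)\|)$.

The covariance is uniformly positive definite on $\Theta$, and $\chi^*$ is Lipschitz. In a Euclidean norm that weights $\mu$ heavily enough, there is thus $\lambda>0$ with $\|I-\beta A(\theta)\|\le1-\lambda\beta$ for all $\theta$ and all small $\beta$.

**Step 1: the noise.** Let $t^*$ be the first time at which $\|\chi_t\|>\|\chi_0\|+2\max\|\chi^*\|+1$. Define
$$Z_t=\sum_{l<t\wedge t^*}\beta_l\big[h(\chi_l,a_l,a_{l+1})-h_0(\theta_l,\chi_l)\big],$$
and define $Z'_t$ in the same way from $\alpha_l$, $Y$ and $Y_0$.

The actions $a_0,\dots,a_{l-1}$ determine $\chi_{l-1}$, $\theta_{l-1}$ and $\theta_l$. Given these actions, $a_l\sim\pi_{\theta_{l-1}}$ and $a_{l+1}\sim\pi_{\theta_l}$ are independent. For $1\le l<t^*$, the bracket therefore differs by $O(\beta_{l-1})$ from
$$\mathbb 1\{t^*\ge l\}\Big(h(\chi_{l-1},a_l,a_{l+1})-\mathbb E\big[h(\chi_{l-1},a_l,a_{l+1})\mid a_0,\dots,a_{l-1}\big]\Big).$$
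These variables are bounded, and they form martingale difference sequences along even $l$ and along odd $l$. Also $\sum_l\beta_l\beta_{l-1}\le\sum_l\beta_l^2$, which tends to zero as $t_0\to\infty$.

By martingale convergence and Doob's inequality, $Z_t$ converges almost surely, and $\sup_t\|Z_t\|\to0$ in probability as $t_0\to\infty$. The same holds for $Z'_t$.

**Step 2: the critic follows its target.** Fix a small $\eta>0$. Take $t_0$ so large that $\beta_t\le\eta$ and $\alpha_t\le\eta\beta_t$, and work on the event that both suprema are at most $\eta$. For $t<t^*$, the vector $x_t=\chi_t-\chi^*(\theta_t)-Z_t$ satisfies
$$\|x_{t+1}\|\le(1-\lambda\beta_t)\|x_t\|+O\big(\beta_t\|Z_t\|+\alpha_t\big).$$
Hence, for $t\le t^*$,
$$\|\chi_t-\chi^*(\theta_t)\|\le\|x_0\|\prod_{l<t}(1-\lambda\beta_l)+O(\eta).$$
For small $\eta$ this forces $t^*=\infty$.

Moreover, $\sum_t\alpha_t\prod_{l<t}(1-\lambda\beta_l)\le\eta/\lambda$. So on any window of bounded ODE time, the partial sums of $\alpha_t(Y-F(\theta_t))$ are $O(\eta)$. By (B.1), the iterates stay within $O(\eta)$ of the solution started at the beginning of the window.

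Repeat the argument with $Z_t-Z_\infty$ in place of $Z_t$, using $\alpha_t/\beta_t\to0$. It shows that $\chi_t-\chi^*(\theta_t)\to0$. Since $Z'_t$ converges, the window errors tend to zero, and the iterates track (2.4).

**Step 3: the iterates are captured.** By Theorem 3.3(b), there are $r>0$ and $\tau_0$ such that $\mathcal T_\tau$ maps both $\theta_0$ and the closed $r$-neighborhood of $\Omega$ into $\Omega$ for all $\tau\ge\tau_0$. Use consecutive windows with ODE time in $[\tau_0,\tau_0+1]$, and choose $\eta$ so that the error on each is at most $r$.

By induction, the solution started at the beginning of each window ends in $\Omega$, and the iterate ends within $r$ of $\Omega$. Since the errors tend to zero, $\operatorname{dist}(\theta_t,\Omega)\to0$. Tracking over a full period shows that every point of $\Omega$ is a limit point. $\square$

## B Technical Background

### B.1 Projected ODEs

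The Skorokhod reflection map on a compact interval is Lipschitz for the supremum norm on càdlàg paths (Kruk et al., 2007). Applied coordinatewise, it sends $\theta(0)+\int_0^\tau F(\theta)$ to the solution of (2.4). It also sends the piecewise constant path of cumulative increments of a recursion
$$\theta_{t+1}=\Gamma\big(\theta_t+\alpha_t[F(\theta_t)+\delta_t]\big)$$
to the projected iterates.

For Lipschitz $F$, Picard iteration and Grönwall's inequality then give existence, uniqueness and continuous dependence for (2.4). They also show that, on a window starting at $t$ with ODE time at most $\tau$, the distance between the iterates and the solution from $\theta_t$ is at most
$$C_\tau\Big(\max_{t'}\Big\|\sum_{t\le l<t'}\alpha_l\delta_l\Big\|+\max_l\alpha_l\Big),\tag{B.1}$$
where both maxima are over the window.

### B.2 Nearly Critical Values

**Lemma B.1.** Let $f=P/Q$, where $P$ and $Q$ are polynomials of degree at most $D$ in $d$ variables. Suppose that $Q$ has no zero on a closed box $Y\subseteq[0,1]^d$. Then, for $\gamma>0$,
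$$\operatorname{Leb}\big\{f(x):x\in Y,\ \|\nabla f(x)\|_\infty\le\gamma\big\}\le4\gamma d\,9^d(3D+1)^{3d+1}.$$

*Proof.* Let $h_1,\dots,h_{2d}$ be the functions $x_j$ and $\partial_jf$. The set of nearly critical points is defined by confining each $h_k$ to an interval. Enlarge these intervals slightly by independent random amounts that have densities. This gives a compact set $A$ on which $Q\ne0$ and $|\partial_jf|\le2\gamma$, and on which each $x_j$ ranges over an interval of length at most 2. Let $b\in\mathbb R^d$ be an independent Gaussian vector.

A *pattern* is a set $I$ of indices, together with a choice of endpoint $c_k$ for each $k\in I$. There are $9^d$ patterns. By the theorems of Sard and Fubini, almost surely the following hold on $\{Q\neq0\}$ for every pattern.

(i) For almost every $v$, the point $(c_I,v)$ is a regular value of $(h_I,f)$.

(ii) The point $(c_I,b)$ is a regular value of
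$$(x,\lambda_0,\lambda_I)\mapsto\Big(h_I(x),\ \lambda_0\nabla f(x)+\sum_{k\in I}\lambda_k\nabla h_k(x)\Big).$$

Fix such a realization. The fiber in (ii) is a smooth one-dimensional manifold. Let $\mathcal C$ be its part with $x\in A$.

Take $v\in f(A)$ satisfying (i) for all patterns, and minimize $b^\top x$ over $A\cap\{f=v\}$. At the minimizer, the gradients of $f$ and of the active constraints are independent. Lagrange multipliers then give a point of some $\mathcal C$ at which $f=v$. Consequently,
$$\operatorname{Leb}f(A)\le\sum_{\mathcal C}\int_{\mathcal C}|df|\le2\gamma\sum_{\mathcal C}\sum_j\int_{\mathcal C}|dx_j| .$$

By the area formula, $\int_{\mathcal C}|dx_j|$ is the integral over $z$ of the number of points of $\mathcal C$ with $x_j=z$. For almost every $z$, these points are nondegenerate solutions of a square system of at most $3d+1$ equations. After multiplication by powers of $Q$, the equations are polynomial of degree at most $3D+1$. Bézout's theorem bounds the number of solutions by $(3D+1)^{3d+1}$, and summing gives the claim. $\square$

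## C Comparison with Existing Guarantees

**Asymptotic guarantees.** Zhang et al. (2018) derive their Theorem 4.7 from the Kushner–Clark lemma, stated as their Theorem B.5. That statement omits the hypothesis that the iterates return infinitely often to a compact subset of the domain of attraction of the stable equilibria. With an inexact critic, $J$ is not a Lyapunov function, and Theorem 4.1 shows that the hypothesis can fail. Their results on the critic at a fixed policy are not affected by our examples.

**Finite-time guarantees.** Chen et al. (2022) obtain a small expected squared gradient norm, up to the critic error, with logarithmically many gossip rounds per update. Our examples do not conflict with bounds of this type. By (3.1) and (3.2), every force on $\Omega$ that is not blocked by the boundary has size $uN^{O(1)}$. By (2.5), every policy on the orbit of Theorem 4.1 is therefore a $2^{-N+O(\log N)}$-stationary point of $J$ on $\Theta$. The agents are exponentially close to stationarity at all late times, while their return falls from $1-O(1/N)$ to $O(1/N)$.
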